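\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[breakable]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=purple]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BAL}{\mathcal{P}_{\mathtt{BAL}}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\LOPT}{L_{\mathtt{OPT}}}
\newcommand{\prev}{\operatorname{prev}}
\newcommand{\Os}{O_\star(1)}

\title{\sc Delay-Independent Latency Guarantees for\\ Caching with Delayed Hits on Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{delayed-hits} model of caching, a fetch takes $Z$ time steps, and further requests for the page must wait for it. With cache size $k$, the optimal deterministic competitive ratio is $\Theta(Zk)$. Gurushankar, Singer, and Subercaseaux, who proved the upper bound, asked which assumptions on the requests remove the dependence on $Z$.

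We show that it suffices for the requests to follow a finite irreducible Markov chain on the pages. A simple deterministic policy with $K\ge k$ slots, which does not know the chain, is $\exp(O(1+k^2/K))$-competitive in long-run expected latency against the offline optimum with $k$ slots, for every $Z$. For large $Z$, the exponent $k^2/K$ is optimal up to a constant factor, even for randomized policies that know the chain. A constant ratio on all such chains is possible with $K=O(k+\min\{Z,k^2\})$, and this order is necessary. For reversible chains, $K=O(k)$ suffices. In contrast, for $k\ge2$, LRU and all other marking policies have ratio $\Omega(Zk/K)$ on some Markov chain.
\end{abstract}

\section{Introduction}

A busy cache keeps receiving requests while it waits for the backing store. A request for a page that is already being fetched is a \emph{delayed hit}: it waits for the rest of that fetch. Atre, Sherry, Wang, and Berger~\cite{ASWB20} modeled this effect with a parameter $Z$, the number of time steps that a fetch takes. Depending on the requests that follow it, one miss causes a total latency between $Z$ and $Z(Z+1)/2$.

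Gurushankar, Singer, and Subercaseaux~\cite{GSS25} proved that Least Recently Used (LRU), like every marking policy, is $O(Zk)$-competitive with a cache of size $k$. This matches the deterministic lower bound of Manohar and Williams~\cite{MW20}, but it leaves two gaps between theory and practice. First, the ratios measured in~\cite{GSS25} do not grow with $Z$. This led its authors to ask for assumptions, such as a stochastic request model, that give a ratio independent of $Z$. Second, the worst case gives no reason to take delayed hits into account, since LRU ignores them and is already optimal. Yet policies that do take them into account perform markedly better in experiments~\cite{ASWB20,ZTL22}.

We address both gaps for \emph{Markov sources}, in which the requested page follows a finite irreducible Markov chain. We assume nothing about the number of pages, the mixing time, or the burstiness. Our policy $\BAL$ runs the classical Balance rule, and prices each arriving page by the latency that its fetch has just caused. It has $K\ge k$ slots, and is compared with the offline optimum with $k$ slots.

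\begin{itemize}
\item \emph{Can the factor $Z$ be removed?} On every Markov source and for every $Z$, the policy $\BAL$ is $\exp(O(1+k^2/K))$-competitive (Theorem~\ref{thm:main}). With equal cache sizes, the ratio is $2^{O(k)}$.
\item \emph{Is this the right dependence on the cache sizes?} For large $Z$, some Markov source forces ratio $\Omega(e^{ck^2/K})$ on every online policy, where $c>0$ is an absolute constant (Theorem~\ref{thm:lower}). So a constant ratio for all $Z$ requires a quadratically larger cache. In classical caching, doubling the cache is enough~\cite{ST85}.
\item \emph{When is a cache of size $O(k)$ enough?} It gives a constant ratio if $Z=O(k)$, or if the chain is reversible (Theorem~\ref{thm:main}). Reversible chains include independent requests and random walks on weighted undirected graphs. On any Markov source, $2k$ slots also give a constant ratio against every \emph{online} policy with $k$ slots (Theorem~\ref{thm:other}).
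\item \emph{Does it pay to account for delayed hits?} For $k\ge2$, every marking policy has ratio $\Omega(Zk/K)$ on some Markov source (Proposition~\ref{prop:limits}). On arbitrary sequences, $\BAL$ retains the $O(Zk)$ guarantee of LRU (Theorem~\ref{thm:other}).
\end{itemize}

All ratios allow an additive term independent of the length of the sequence. The absolute constants are large, and we have not optimized them. It matters that the state of the chain is the requested page: with two hidden states per page, the linear dependence on $Z$ returns (Proposition~\ref{prop:limits}).

On a Markov source, the expected cost of a miss by an online policy depends only on the page. This suggests a reduction to weighted caching. The obstacle is that an offline schedule can use the fetch delay as storage.

\begin{tcolorbox}[colframe=blue!50!black,colback=blue!10!white,title=Example 1,breakable]
Let $Z=1000$. A page is requested in bursts of $100$ consecutive steps, and each burst starts $1010$ steps after the previous one ends. Missing the first request of a burst costs $95{,}050$. Suppose instead that the schedule is able to evict the page just before the \emph{last} request of each burst. That miss costs only $1000$, and its fetch arrives ten steps before the next burst. All other requests are hits, although the page occupies a slot only about a tenth of the time.
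\end{tcolorbox}

This trick requires the page to recur with period almost exactly $Z$. If $m$ bursts of geometrically distributed length fill one period, the period fluctuates by about $\sqrt m$ burst lengths. A cache of size $k$ absorbs deviations of about $k$ bursts, so the trick fails with probability $\exp(-\Theta(k^2/m))$. Taking $m=2K$ gives our lower bound. Most of the paper is devoted to showing that no Markov chain lets an offline schedule do substantially better.

\subsection{Background}

\textbf{Delayed hits.} The total latency caused by a miss was named its \emph{aggregate delay} in~\cite{ASWB20}, where it drives the MAD heuristic. Zhang \emph{et al.}~\cite{ZTL22} reduce a related model to weighted caching, with a worst-case loss polynomial in $Z$. Liu \emph{et al.}~\cite{LTC26} study competitive ratios for a distributed version. Manohar and Williams~\cite{MW20} observed that a deliberate miss can lower the total latency. We know of no earlier ratio independent of $Z$ for general Markov sources.

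\textbf{Weighted caching.} The Balance rule was analyzed for weighted caching by Chrobak \emph{et al.}~\cite{CKPV91}. We use the credit formulation of Young's Landlord algorithm~\cite{You02}, and Section~\ref{sec:stays} adapts the usual charging argument for these rules. Levy, Touitou, and Rosenberg~\cite{LTR24} study unknown weights that are observed through samples. Their optimum pays the mean weight of a page, whereas ours sees the realized costs and can choose the cheap ones.

\textbf{Markov sources.} Markov paging is due to Karlin, Phillips, and Raghavan~\cite{KPR00}, who compare against the best online policy. That a chain with few states is an imprecise clock goes back to Aldous and Shepp~\cite{AS87}. Norris, Peres, and Zhai~\cite{NPZ14} used loop erasure to prove anti-concentration of hitting times in reversible chains. Section~\ref{sec:clock} combines that decomposition with a perturbation argument in the spirit of Chatterjee~\cite{Cha19}.

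\section{Finite-state machine model}

\subsection{Model description}

We use the model of~\cite{GSS25}. There are $n$ pages, and $r_t$ is the page requested at time $t\ge1$. The cache $S^{(t)}$ has a fixed size. Step $t$ has two parts.
\begin{enumerate}
\item If request $t-Z$ was a miss, its page \emph{arrives}. The pages of $S^{(t-1)}\cup\{r_{t-Z}\}$ are the \emph{candidates}. The schedule evicts one of them, possibly the arriving page, and the others form $S^{(t)}$. If nothing arrives, $S^{(t)}=S^{(t-1)}$.
\item If $r_t\in S^{(t)}$, the request is a \emph{hit}, with latency $0$. Otherwise, if the same page had a miss at time $t-i$ with $0<i<Z$, it is a \emph{delayed hit}, with latency $Z-i$. Otherwise it is a \emph{miss}, with latency $Z$.
\end{enumerate}
An arriving page is never already cached~\cite[\S2.2]{GSS25}. The online cache has size $K$ and the offline cache has size $k$, where $1\le k\le K<n$.

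A \emph{Markov source} is an irreducible, time-homogeneous Markov chain $(r_t)_{t\ge1}$ on the pages, with any initial distribution. Let $\F_t$ be its history up to time $t$. We write $\E_t$ and $\Prob_t$ for expectation and probability given $\F_t$.

We identify a request with its time. For a request $u$, let $\prev(u)$ be the previous request for the same page, or $0$ if there is none. A \emph{gap} of a page is the time between two consecutive requests for it. The \emph{aggregate delay} of $u$ is
\[
c(u)=\sum_{i=0}^{Z-1}(Z-i)\,\mathbf 1\{r_{u+i}=r_u\}\in[Z,Z^2].
\]
The notations $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. The notation $\Os$ denotes a term bounded independently of the horizon $T$; the bound may depend on $n$, $K$, and $Z$.

\subsection{Model properties}

\begin{proposition}\label{prop:det}
Every schedule has the following properties.
\begin{enumerate}
\item[(a)] Two misses on the same page are at least $Z$ steps apart.
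\item[(b)] The latency $L$ of the first $T$ requests satisfies $L\le\sum_{\text{misses }u\le T}c(u)\le L+Z^2$.
\item[(c)] If $p\notin S^{(s)}$ and $p$ is requested after $s$, then $p$ has a miss $u$ with $\prev(u)\le s<u+Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
After a miss $u$, every request for $r_u$ in $(u,u+Z)$ is a delayed hit. This gives (a) and (b), since the sum counts fewer than $Z$ requests after time $T$. For (c), either $p$ has a miss in $(s-Z,s]$, or no fetch of $p$ is pending and its first request after $s$ is a miss.
\end{proof}

On a Markov source, the gaps of a page $p$ are independent copies of a random variable $G_p$. Define the \emph{weight} of $p$ as
\[
g_p=\frac{Z}{\E\min\{G_p,Z\}}\in[1,Z],
\]
and let $g(H)=\sum_{p\in H}g_p$. Given a parameter $\eps>0$, a request $u$ for $p$ is \emph{expensive} if $c(u)\ge\eps Zg_p$, and \emph{cheap} otherwise. It is \emph{rich} if $p$ is requested at least $4\eps g_p$ times in $[u,u+Z/2)$. A rich request has $c(u)\ge2\eps Zg_p$, so it is expensive.

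\begin{proposition}\label{prop:prob}
Let $u$ be a stopping time with $r_u=p$, and let $N$ count the requests for $p$ in $[u,u+Z)$. Given $\F_u$, the following hold.
\begin{enumerate}
\item[(a)] For $0<x\le1$, the next $h$ gaps of $p$ sum to at least $xZ$ with probability at most $h/(xg_p)$.
\item[(b)] $g_p\le\E N\le2g_p$.
\item[(c)] The request $u$ is rich with probability at least $1-8\eps$, and $\E c(u)\ge Zg_p/16$.
\item[(d)] For $0<\xi\le1/2$ there is $\beta(\xi)=O(\log(1/\xi))$ with $\E[c(u)\mathbf 1\{c(u)>\beta(\xi)Zg_p\}]\le\xi\,\E c(u)$.
\end{enumerate}
Moreover, for $s\ge t$ and an $\F_t$-measurable set $H$ of pages,
\begin{equation}\label{eq:mass}
\E_t\,g(\{p\in H: p\text{ is requested in }(s,s+Z]\})\le\E_t\,\bigl|\{v\in(s,s+2Z]:r_v\in H\}\bigr|\le2Z.
\end{equation}
\end{proposition}
\begin{proof}
Truncate each gap at $Z$, so that it has mean $Z/g_p$. Markov's inequality gives (a). The first $N$ truncated gaps sum to a value in $[Z,2Z)$, so Wald's identity gives (b).

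The first claim in (c) is (a) with $h=\lfloor4\eps g_p\rfloor$ and $x=1/2$. Taking $\eps=1/16$ gives the second. By (b), $\lfloor4g_p\rfloor$ consecutive gaps sum to less than $Z$ with probability at most $1/2$. Hence $\Prob(N>4jg_p)\le2^{-j}$ for all integers $j\ge1$. Since $c(u)\le ZN$, this and (c) imply (d).

For~\eqref{eq:mass}, apply (b) at the first request for each page of $H$ in $(s,s+Z]$.
\end{proof}

\subsection{Policies and optimization}

Let $\LOPT$ be the least latency of any schedule with $k$ slots on the first $T$ requests.

\begin{definition}[Competitive ratio on a source]
A policy with $K$ slots is \emph{$R$-competitive on a source} if its expected latency on the first $T$ requests exceeds $R\cdot\E\LOPT$ by at most a constant independent of $T$.
\end{definition}

\begin{definition}[Balance with measured delays]
The policy $\BAL$ keeps a \emph{credit} for each cached page, initially zero. When a page arrives at time $t$, it receives credit $c(t-Z)$. Let $y_t$ be the smallest credit among the $K+1$ candidates. The policy subtracts $y_t$ from the credit of each candidate and evicts one with zero credit, breaking ties by a fixed order. If nothing arrives, set $y_t=0$.
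\end{definition}

The value $c(t-Z)$ is the total latency of the requests that waited for this fetch, so the policy is online. The weights $g_p$ appear only in its analysis.

\section{Balance-based upper bound}

Our main theorem is the following.

\begin{tcolorbox}[colback=green!10!white]
\begin{theorem}\label{thm:main}
For all $K\ge k\ge1$ and $Z\ge1$, the policy $\BAL$ is $\exp(O(1+k^2/K))$-competitive on every Markov source.

Moreover, there is an absolute constant $C_2$ such that the ratio is $O(1)$ whenever $K\ge C_2k$ and either $K\ge3Z$ or the source is reversible.
\end{theorem}
\end{tcolorbox}

The first step of its proof also gives two further guarantees.

\begin{theorem}\label{thm:other}
Let $\kappa=(K+1)/(K+1-k)$.
\begin{enumerate}
\item[(a)] On every request sequence, $\BAL$ has latency at most $10\kappa Z\cdot\LOPT+\Os$.
\item[(b)] On every Markov source, its expected latency is at most $O(\kappa\log2\kappa)$ times that of any online policy with $k$ slots, plus $\Os$. That policy may be randomized and may know the source.
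\end{enumerate}
\end{theorem}

Fix $T$, and let $\OPT$ be a schedule attaining $\LOPT$, continued arbitrarily after time $T$. Sums over $t$ range over $t\le T$.

\subsection{Stays and lost pages}\label{sec:stays}

A \emph{stay} of a page in $\BAL$ lasts from its arrival to its eviction, inclusive. Its \emph{price} is the credit received on arrival. The initial pages have stays of price zero. The values $y_t$ during a stay sum to at most its price, with equality once it has ended.

Let $A$ be the sum of $c(u)$ over the misses $u\le T$ of $\BAL$, which bounds its latency. All but $K+Z$ of these misses lead to stays that end by time $T$, so
\begin{equation}\label{eq:drain}
A\le(K+1)\sum_ty_t+\Os.
\end{equation}
Given $\xi$, put $\beta=\beta(\xi)$, and call a stay of $p$ \emph{typical} if its price is at most $\beta Zg_p$. Let $U_t$ be the set of candidates at time $t$ whose stays are typical. Both $U_t$ and $y_t$ are $\F_t$-measurable. Let $V$ be the part of $A$ that comes from atypical stays. Whether $\BAL$ misses at $u$ is determined by $\F_u$, so Proposition~\ref{prop:prob}(d) gives $\E V\le\xi\,\E A$.

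Say that a request $u$ is \emph{near} $t$ if
\[
\prev(u)-7Z\le t<u+Z.
\]
By Proposition~\ref{prop:det}(c), a page that is uncached at some time in $[t,t+7Z]$ has a miss near $t$. At most $n+7Z$ requests after time $T$ are near any of the times $t\le T$.

\begin{lemma}\label{lem:ten}
For every request $u$, the times that $u$ is near meet at most ten stays of the page $r_u$.
\end{lemma}
\begin{proof}
A stay beginning at such a time comes from a miss of $\BAL$ in $[\prev(u)-8Z,\prev(u)]$. There are at most nine such misses, and at most one stay is already in progress.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
In (a), extend the sequence by cycling through all pages. In both parts, at each arrival time $t$, at least $K+1-k$ candidates are absent from the comparison cache. The comparison schedule has a miss near $t$ on each of them. Let $L$ be its latency.

Prices are at most $Z^2$ and misses cost at least $Z$. So Lemma~\ref{lem:ten} gives $(K+1-k)\sum_ty_t\le10ZL+\Os$, and (a) follows from~\eqref{eq:drain}. Treating atypical stays separately gives
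\[
(K+1-k)\sum_ty_t\le V+10\beta\sum_uZg_{r_u}+\Os,
\]
where $u\le T$ ranges over the misses of the comparison schedule. If that schedule is online, Proposition~\ref{prop:prob}(c) bounds the expectation of the last sum by $16\,\E L+\Os$. Taking $\xi=1/(2\kappa)$ proves (b).
\end{proof}

The last step fails for $\OPT$, whose misses may be cheap. Call a page \emph{lost at $t$} if $\OPT$ has an \emph{expensive} miss on it near $t$. Lemma~\ref{lem:ten} gives
\begin{equation}\label{eq:charge}
\sum_ty_t\,\bigl|\{p\in U_t:p\text{ is lost at }t\}\bigr|\le\frac{10\beta}{\eps}\LOPT+\Os.
\end{equation}
Our task is therefore to show that many pages are lost.

\subsection{Heavy and light pages}

Fix the absolute constants
\[
\alpha=10^{-6},\qquad\gamma=\alpha^2/4000,\qquad C_1=8000/\gamma,\qquad C_2=3C_1/\gamma.
\]
Let $M\ge C_1k$ be a parameter, and put $\Gamma=1+k^2/M$. Unless stated otherwise, $\eps=e^{-C\Gamma}$ for a sufficiently large absolute constant $C$.
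\begin{itemize}
\item A page $p$ is \emph{heavy} if $g_p\ge Z/M$, and \emph{light} otherwise.
\item A page is \emph{silent at $t$} if it is not requested in $(t+2Z,t+3Z]$.
\item An $\F_t$-measurable set $H$ is \emph{busy at $t$} if, given $\F_t$, it receives at least $Z/100$ requests in $(t+2Z,t+4Z]$ in expectation.
\item The time $t$ is \emph{calm} if the set of heavy pages is busy at $t$. This is determined by $\F_t$.
\end{itemize}
A \emph{block} is an interval $((j-1)Z,jZ]$ with $j$ an integer. The stays that begin in one block have total price at most $2Z^2$. Indeed, they belong to distinct pages, and their prices count requests from a common interval of $2Z$ steps.

\subsection{Proving Theorem~\ref{thm:main}}

The proof rests on four lower bounds for $\OPT$. For nonnegative masses $\mu$ on the pages, $\mu(\text{lost})$ denotes the total mass of the pages lost at $t$, and similarly for other properties.

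\begin{lemma}[Silent pages]\label{lem:silent}
For every $\eps>0$ and all $\F_t$-measurable masses $\mu$,
\[
\E_t\,\mu(\text{lost})\ge\E_t\,\mu(\text{silent})-k\max_p\mu(p)-8\eps\sum_p\mu(p).
\]
\end{lemma}

\begin{lemma}[Many lost pages]\label{lem:many}
Let a number $m$, a set $H$, and a probability distribution $\mu$ on the pages be $\F_t$-measurable. Suppose that $M\le m\le\gamma Z$, that $H$ is busy at $t$, that $g_q\ge Z/m$ for all $q\in H$, and that $\max_p\mu(p)\le32/m$. Then $\E_t\,\mu(\text{lost})\ge e^{-O(\Gamma)}$.
\end{lemma}

\begin{lemma}[Times that are not calm]\label{lem:crowd}
Let $x_t\ge0$ be $\F_t$-measurable and zero at calm times. Suppose that the $x_t$ sum to $O(Z^2)$ over every block. Then $\E\sum_tx_t\le e^{O(\Gamma)}\,\E\LOPT+\Os$.
\end{lemma}

\begin{lemma}[One lost page]\label{lem:one}
Let $M=C_1k$. If $t$ is calm and $U$ is an $\F_t$-measurable set of $k+1$ pages, then $\Prob_t(\text{some page of }U\text{ is lost at }t)\ge e^{-O(k)}$.
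\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a threshold $w$, call an arrival time \emph{usable} if fewer than $w$ candidates are in atypical stays. The values $y_t$ at all other times sum to at most $V/w$. With $\xi=w/(2(K+1))$, inequality~\eqref{eq:drain} gives
\begin{equation}\label{eq:usable}
\E A\le2(K+1)\,\E\sum_{t\text{ usable}}y_t+\Os.
\end{equation}

\emph{Suppose that $K<C_2k$.} Take $w=1$ and $M=C_1k$. Then $\beta=O(\log2k)$, and both $\Gamma$ and $k^2/K$ are $\Theta(k)$. At a usable time, $|U_t|\ge k+1$. By Lemma~\ref{lem:one} and~\eqref{eq:charge}, the calm usable times contribute at most $e^{O(k)}\E\LOPT+\Os$ to~\eqref{eq:usable}. Since $y_t$ is at most the price of the arriving page, the $y_t$ sum to at most $2Z^2$ over a block. So Lemma~\ref{lem:crowd} gives the same bound for the other times.

\emph{Suppose that $K\ge C_2k$.} Take $w=(K+1)/2$ and $M=\gamma K/3\ge C_1k$. Then $\beta=O(1)$ and $\Gamma=O(1+k^2/K)$, and $|U_t|\ge K/2$ at usable times. We divide the usable times into three types, each determined by $\F_t$.
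\begin{enumerate}
\item \emph{Given $\F_t$, the expected number of silent pages in $U_t$ is at least $K/8$.} By Lemma~\ref{lem:silent}, the expected number of lost pages in $U_t$ is at least $K/8-k-8\eps(K+1)\ge K/16$.

\item \emph{The time is not of type 1, and it is calm.} At most $Z$ pages are not silent, so $K/2-Z<K/8$. Thus $K<3Z$ and $M\le\gamma Z$. Apply Lemma~\ref{lem:many} with $m=M$, with $H$ the heavy pages, and with $\mu$ uniform on $U_t$. The expected number of lost pages in $U_t$ is at least $Ke^{-O(\Gamma)}$.

\item \emph{The time is not of type 1, and it is not calm.} By~\eqref{eq:mass}, at most $2M$ heavy pages are not silent in expectation. So $U_t$ contains at most $K/8+2M\le K/4$ heavy pages, and at least $K/4$ light pages. The typical stays of light pages that meet a given block have total price at most $K\beta Z^2/M+2Z^2=O(Z^2)$. Hence $Ky_t$ sums to $O(Z^2)$ over the times of type 3 in a block.
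\end{enumerate}
Apply~\eqref{eq:charge} to types 1 and 2, and Lemma~\ref{lem:crowd} to type 3. Then~\eqref{eq:usable} gives $\E A\le e^{O(\Gamma)}\E\LOPT+\Os$, as claimed.

If also $K\ge3Z$, only type 1 occurs. We may then take $\eps=10^{-3}$, and the ratio is $O(1)$. The claim for reversible sources is proved in Section~\ref{sec:rev}.
\end{proof}

\subsection{Optimal policy lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:silent}]
Suppose that a silent page is absent from the cache of $\OPT$ at time $t+3Z$. By Proposition~\ref{prop:det}(c), its first request after that time is a miss near $t$. If this request is rich, the page is lost. Only $k$ pages are cached, and each such request fails to be rich with probability at most $8\eps$.
\end{proof}

For Lemma~\ref{lem:many}, we need to describe the pattern in Example~1. A gap is \emph{long} if it exceeds $(1-\alpha)Z$, and \emph{short} otherwise. A \emph{break} of $p$ is a request for $p$ followed by a long gap. Fix an integer $\lambda$ with $1\le\lambda\le\gamma Z$.

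\begin{definition}[Periodic and held pages]
A page is \emph{periodic at $t$} if, for every $s\in[t+2Z,t+5Z]$, it has consecutive breaks $b\le s<b'$ with
\[
Z\le b'-b<Z+2\lambda.
\]
The \emph{checkpoints} are the multiples of $\lambda$ in $[t+Z,t+7Z]$. A page is \emph{held at $t$} if it is in the cache of $\OPT$ at some checkpoint.
\end{definition}

At most $7kZ/\lambda$ pages are held. The next two lemmas, proved in Sections~\ref{sec:rigid} and~\ref{sec:clock}, show that almost all other pages are lost or periodic, and that a Markov chain cannot reliably keep most pages periodic.

\begin{lemma}\label{lem:rigid}
For every page $p$ and every $\eps>0$,
\[
\Prob_t(p\text{ is not lost, not held, and not periodic at }t)=O(\eps^{1/3}).
\]
\end{lemma}

\begin{lemma}\label{lem:clock}
Let $m$, $H$, and a probability distribution $\mu$ be $\F_t$-measurable. Suppose that $1\le m\le\gamma Z$, that $H$ is busy at $t$, and that $g_q\ge Z/m$ for all $q\in H$. Then
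\[
\Prob_t\bigl(\mu(\text{not periodic})\ge1/4\bigr)\ge\exp\bigl(-O(1+m\lambda^2/Z^2)\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Take $\lambda=\lceil4000kZ/m\rceil$. Then $\lambda\le8000kZ/m\le\gamma Z$ and $m\lambda^2/Z^2=O(k^2/M)$. The held pages have mass at most $(7kZ/\lambda)(32/m)\le1/16$. By Lemma~\ref{lem:clock}, with probability at least $\pi=e^{-O(\Gamma)}$, the pages that are neither periodic nor held have mass at least $3/16$. Here $\pi$ does not depend on $\eps$. By Lemma~\ref{lem:rigid}, if $C$ is large enough,
\[
\E_t\,\mu(\text{lost})\ge3\pi/16-O(\eps^{1/3})\ge\pi/8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
For a multiple $t$ of $Z$, let $W_t$ be the set of light pages requested in $(t-2Z,t]$. Call $t$ \emph{crowded} if $g(W_t)\ge Z/16$. Let $X$ be the number of crowded times up to $T$.

First suppose that $t\in((j-1)Z,jZ]$ is not calm. Select the light pages requested in $(t+2Z,t+3Z]$ in order of first appearance, stopping just before their total weight would exceed $Z/16$. By Proposition~\ref{prop:prob}(b), the selected pages receive at most $Z/8$ requests in this interval in expectation. The heavy pages receive at most $Z/100$ in expectation. If $(j+3)Z$ is not crowded, all $Z$ requests are for selected or heavy pages. So, given $\F_t$, the time $(j+3)Z$ is crowded with probability at least $1/2$. Summing over blocks,
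\begin{equation}\label{eq:crowded}
\E\sum_tx_t\le O(Z^2)\,\E X+\Os.
\end{equation}

Next let $t$ be crowded. We claim that the lost pages of $W_t$ have conditional expected weight at least $e^{-O(\Gamma)}Z$. Choose a weighted median $\theta\in\{g_p:p\in W_t\}$, so that both
\[
H^+=\{p\in W_t:g_p\ge\theta\}\qquad\text{and}\qquad H^-=\{p\in W_t:g_p\le\theta\}
\]
have weight at least $Z/32$. Put $m=Z/\theta>M$. There are three cases.
\begin{itemize}
\item If $m>\gamma Z$, then $\theta<1/\gamma\le1/\eps$, so every request for a page of $H^-$ is expensive. Every page of $H^-$ that is uncached at $t$ is therefore lost. These pages have weight at least $Z/32-kZ/M\ge Z/64$.
\item If $m\le\gamma Z$ and $H^+$ is busy, apply Lemma~\ref{lem:many} with $H=H^+$ and with $\mu(p)=g_p/g(H^-)\le32/m$ on $H^-$.
\item If $H^+$ is not busy, its pages that are not silent have expected weight at most $Z/100$, by~\eqref{eq:mass}. By Lemma~\ref{lem:silent}, its lost pages have expected weight at least $(1-8\eps)Z/32-Z/100-kZ/M\ge Z/64$.
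\end{itemize}
This proves the claim.

Finally, if a miss $u$ is near $t$ and $r_u\in W_t$, then $t$ lies in $[\prev(u)-7Z,\prev(u)+2Z)$ or in $[u,u+Z)$. These intervals contain at most ten multiples of $Z$. An expensive miss has $g_{r_u}\le c(u)/(\eps Z)$, so
\[
e^{-O(\Gamma)}Z\,\E X\le\frac{10}{\eps Z}\,\E\LOPT+\Os.
\]
Combining this with~\eqref{eq:crowded} proves the lemma.
\end{proof}

With only $k+1$ pages, $\OPT$ may choose which one to leave out. We find a single moment at which every choice is expensive.

\begin{proof}[Proof of Lemma~\ref{lem:one}]
If $Z\le40M$, then $\eps\le1/Z$ and every request is expensive. Any page of $U$ that is uncached at $t$ is then lost. So assume $Z>40M$, and put $d=\lceil Z/20\rceil\ge2M$.

Since $t$ is calm, with probability at least $1/200$ a heavy page is requested in $(t+2Z,t+4Z]$. Let $\sigma_0$ be the first such request, let $q$ be its page, and condition on $\F_{\sigma_0}$. Let $\sigma_i$ be the first request for $q$ at or after $\sigma_{i-1}+d$. The pieces of the sequence on the intervals $(\sigma_{i-1},\sigma_i]$ are independent and identically distributed.

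By Proposition~\ref{prop:prob}(a), a gap of $q$ is at least $d$ with probability at most $M/d\le1/2$. If the next $d$ gaps are all less than $d$, the piece has length less than $2d$. This has probability at least $(1-M/d)^d\ge4^{-M}$. Hence there is a set $U'\subseteq U$ such that, with probability at least $4^{-M}2^{-k-1}$, a piece has length less than $2d$ and requests exactly the pages $U'$ among $U$.

With probability $e^{-O(k)}$, the first $21$ pieces all have this property. Also, except with probability $160(k+1)\eps$, the first request for $p$ after $\sigma_i$ is rich for all $p\in U$ and $1\le i\le20$. For large $C$, both events hold together with probability at least $e^{-O(k)}$. Assume that they do.

Then $\sigma_0+Z\le\sigma_{20}\le t+7Z$. Some $p\in U$ is uncached at $\sigma_{20}$, so it has a miss $u$ with $\prev(u)\le\sigma_{20}<u+Z$. This miss is near $t$, and $u>\sigma_0$. If $u>\sigma_{20}$, it is rich. Otherwise $u$ lies in some piece $i\le20$, so $p\in U'$. The first request $v$ for $p$ after $\sigma_i$ then lies in piece $i+1$, and $v-u<4d\le Z/4$. Since $v$ is rich, $c(u)\ge4\eps g_p\cdot Z/4$. In either case $p$ is lost.
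\end{proof}

\subsection{Cheap misses force periodicity}\label{sec:rigid}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
We may assume that $\delta=\eps^{1/3}$ is smaller than a suitable absolute constant. Let $g=g_p$ and $h=\lfloor2\eps g/\alpha\rfloor$. Let $\tau_0<\tau_1<\cdots$ be the requests for $p$ after $t$. A cheap request $\tau_i$ satisfies
\begin{equation}\label{eq:cheap}
\tau_{i+h}-\tau_i>(1-\alpha/2)Z,
\end{equation}
since otherwise $c(\tau_i)\ge(h+1)\alpha Z/2>\eps Zg$. If $h=0$, no request for $p$ is cheap, so $p$ is held or lost. Assume $h\ge1$. Then $g>2$. A gap is long with probability at most $2/g$, so short gaps have positive probability.

Let $Y$ be the sum of $h$ independent gaps, each conditioned to be short. Let $\rho$ be the least integer with $\Prob(Y>\rho)\le\delta$, so that $\Prob(Y\ge\rho)>\delta$. Conditioning makes the gaps stochastically smaller, so $\Prob(Y\ge\alpha Z)\le h/(\alpha g)\le\delta$. Thus $\rho<\alpha Z$.

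Put $J=3\lceil\delta^{-2}\rceil$. We claim that the following properties of the request sequence hold with conditional probability $1-O(\delta)$.
\begin{enumerate}
\item[(R1)] Every cheap request $\tau_i$ near $t$ has a long gap among its next $h$ gaps.
\item[(R2)] If $\tau_j$ is one of the first ten breaks after $t$, then $j\ge Jh$, $\tau_j-\tau_{j-h}\le\rho$, and $\tau_j-\tau_{j-Jh}\ge3\rho$.
\item[(R3)] If $b$ is one of these ten breaks, the first request for $p$ at or after $b+Z-\rho$ is followed by $Jh$ short gaps.
\end{enumerate}

Suppose that (R1) fails at $\tau_i$. Among the next $h$ gaps, the shortest prefix with sum at least $\alpha Z/4$ has sum at most $(1-3\alpha/4)Z$. By~\eqref{eq:cheap}, the remaining gaps also sum to at least $\alpha Z/4$. Now start from $\tau_j$, where $j=h\lfloor i/h\rfloor$; this request is also near $t$. The elapsed time first reaches $\alpha Z/4$ within $2h$ gaps, and from that point it does so again within $2h$ gaps. Given $\F_{\tau_j}$, this has probability at most $(8h/(\alpha g))^2$, by Proposition~\ref{prop:prob}(a). By Proposition~\ref{prop:prob}(b), the expected number of multiples $j$ of $h$ with $\tau_j$ near $t$ is $O(g/h)$. So (R1) fails with probability $O(h/g)=O(\eps)$.

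For (R2), the run of short gaps before a given break has fewer than $Jh$ members with probability at most $2Jh/g=O(\delta)$. Given which gaps are long, the short gaps are independent and identically distributed. The last $h$ gaps of a run exceed $\rho$ in total with probability at most $\delta$. The last $Jh$ form three groups of $\lceil\delta^{-2}\rceil$ copies of $Y$. Each group contains a copy that is at least $\rho$, except with probability $e^{-1/\delta}\le\delta$.

The request in (R3) occurs at a stopping time, so (R3) fails with probability $O(Jh/g)=O(\delta)$. This proves the claim.

Assume (R1)--(R3), and suppose that $p$ is neither lost nor held. We show that it is periodic. Call one of the first ten breaks $b$ \emph{used} if $\OPT$ has a miss on $p$ in $[b-\rho,b]$.

\emph{Every checkpoint $s$ lies in $[b-\rho,b+Z)$ for some used break $b$.} Since $p$ is not held, it has a miss $u>t$ with $\prev(u)\le s<u+Z$. Since $p$ is not lost, $u$ is cheap. By (R1), the first break $b\ge u$ comes at most $h-1$ requests later. At most eight breaks lie in $(t,t+7Z]$, so $b$ is among the first ten. By (R2), both $\prev(u)$ and $u$ lie in $[b-\rho,b]$, as required.

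\emph{Any two used breaks $b<b'$ satisfy $b'-b\ge Z+2\rho$.} Their misses are distinct, because $b'-b>(1-\alpha)Z>\rho$. These misses are at least $Z$ apart, so $b'\ge b+Z-\rho$. By (R3), the break $b'$ comes at least $Jh$ requests after the first request at or after $b+Z-\rho$. By (R2), $b'\ge b+Z-\rho+3\rho$.

Now fix $s\in[t+2Z,t+5Z]$. The first checkpoint gives a used break no later than $t+Z+\lambda+\rho\le s$. Let $b$ be the last used break with $b\le s$. There is a checkpoint in $[b+Z,b+Z+\lambda)$, and it must belong to the interval of a later used break. So the next used break $b'$ exists, and it satisfies $b'>s$ and
\[
Z+2\rho\le b'-b<Z+\lambda+\rho.
\]
Hence $\rho<\lambda$ and $Z\le b'-b<Z+2\lambda$. Two long gaps do not fit in this interval, so $b$ and $b'$ are consecutive breaks.
\end{proof}

\subsection{Markov chains are imprecise clocks}\label{sec:clock}

To prove Lemma~\ref{lem:clock}, we delete loops from a short segment of the sequence. This disturbs the timing of all pages absent from the segment at once. The next lemma bounds the resulting change in distribution.

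\begin{lemma}\label{lem:shorten}
Let $\omega$ be the path of a finite Markov chain started at a fixed state and run for an independent number of steps, geometrically distributed on $\{0,1,\dots\}$. Let $H$ be a set of states, let $m',D\ge1$, and let $\nu\ge\max\{2m',32D\}$. There is a randomized rule that turns $\omega$ into a path $\omega'$ by deleting closed subwalks, with the following properties.
\begin{enumerate}
\item[(a)] For every $\omega$ that makes at least $\nu$ visits to $H$ and visits at most $m'$ distinct states of $H$, the rule deletes at least $D$ steps with probability at least $1/4$.
\item[(b)] The law of $\omega'$ has a density $f$ with respect to the law of $\omega$, and $\E f(\omega)^2\le\exp(O(1+m'D^2/\nu^2))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q_1$ be the first state of $H$ on the path. The part between its first and last visits is a possibly empty list of excursions from $q_1$. Let $q_2$ be the first state of $H$ after the last visit to $q_1$. From there to the last visit to $q_2$, the path is a list of excursions from $q_2$ that avoid $q_1$. Continue in this way, obtaining $q_1,\dots,q_j$. Removing all these excursions leaves a path, the \emph{skeleton}, that visits each $q_i$ once and visits no other state of $H$.

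The paths with a given skeleton correspond bijectively to the choices, for each $i$, of a list of excursions from $q_i$ that avoid $q_1,\dots,q_{i-1}$. The probability of a path is proportional to a product over its steps, because the running time is geometric. So, given the skeleton, the lists are independent, and each consists of a geometric number of independent, identically distributed excursions.

Condition on the skeleton. We apply one of two rules, each with probability $1/2$. Both preserve the skeleton.

\emph{Rule 1.} Call an excursion \emph{large} if it has at least $D$ steps. If some list contains a large excursion, take the first such list, and delete its entries up to and including its first large one. Otherwise do nothing.

Let $a_i$ be the probability that list $i$ contains a large excursion, and let $I_i$ indicate that no earlier list does. By memorylessness, what remains of the modified list is distributed as a fresh copy of that list. So the output has density at most $1+\Lambda$, where $\Lambda=\sum_ia_iI_i$. The term $a_i\E I_i$ is the probability that list $i$ is the one modified. Hence $\E\Lambda\le1$ and $\sum_{i'\ge i}a_{i'}\E I_{i'}\le\E I_i$, which gives
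\[
\E\Lambda^2\le2\sum_ia_i\sum_{i'\ge i}a_{i'}\E I_{i'}\le2.
\]
The second moment of the density is therefore at most $5$.

\emph{Rule 2.} If $j\le m'$, delete each excursion independently with probability $\eta=16D/\nu\le1/2$. Otherwise do nothing.

A geometric list of mean length $x$ becomes a geometric list of mean length $x'=(1-\eta)x$, with the same distribution of entries. For $x>0$, its density has second moment
\[
\sum_{i\ge0}\frac{(x')^{2i}}{(1+x')^{2i+2}}\cdot\frac{(1+x)^{i+1}}{x^i}=\frac1{1-\eta^2x/(1+x)}\le e^{2\eta^2}.
\]
Over all lists, the second moment is at most $e^{2\eta^2m'}$. Mixing the two rules and averaging over skeletons proves (b).

For (a), the excursions have total length $\Sigma\ge\nu-m'\ge\nu/2$. If one of them is large, Rule 1 succeeds. Otherwise the length deleted by Rule 2 has mean $\eta\Sigma\ge8D$ and variance at most $\eta\Sigma D$. By Chebyshev's inequality, it is less than $D$ with probability at most $8/49$.
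\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Condition on $\F_t$ throughout. Let $\mathcal B$ be the event that $\mu(\text{not periodic})\ge1/4$. It depends only on the request sequence. We may assume that $\Prob(\mathcal B)<10^{-4}$.

Note that $Z\ge1/\gamma$, and put $\ell_0=\lfloor\alpha Z\rfloor$. Independently of the requests and of each other, choose $s$ uniformly in $[t+2Z,t+4Z)$ and choose $\ell$ geometric on $\{0,1,\dots\}$ with mean $\ell_0$. Let $\omega=(r_s,\dots,r_{s+\ell})$.

Since $H$ is busy, its expected number of requests in $(s,s+\ell_0]$ is at least $(Z/100-\ell_0)\ell_0/(2Z)\ge\ell_0/400$. This number never exceeds $\ell_0$, so it is at least $\nu=\ell_0/800$ with probability at least $1/800$. Also $\Prob(\ell\ge\ell_0)\ge1/e$. Thus $\omega$ makes at least $\nu$ visits to $H$ with probability at least $1/2400$. We exclude three unlikely events.
\begin{itemize}
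\item We have $\ell>Z/2$ with probability at most $2\alpha$.
\item More than $m'=m/\alpha$ distinct pages of $H$ are requested in $[s,s+Z/2]$ with probability at most $2\alpha$, by~\eqref{eq:mass}.
\item The periodic pages that appear in $\omega$ have mass more than $1/2$ with probability at most $30\alpha$. Indeed, the requests for a periodic page in $[t+2Z,t+5Z]$ lie in at most five intervals of length $\alpha Z+2\lambda\le3\alpha Z$, each ending at a break. Given the sequence, $[s,s+\ell]$ meets any one of these intervals with probability at most $3\alpha$. Now apply Markov's inequality. (Here we count only outcomes with $\ell\le Z/2$.)
\end{itemize}
After also excluding $\mathcal B$, an event of probability at least $10^{-4}$ remains. On it, $\ell\le Z/2$, the path $\omega$ satisfies the hypothesis of Lemma~\ref{lem:shorten}(a), and the periodic pages absent from $\omega$ have mass at least $1/4$.

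Apply Lemma~\ref{lem:shorten} with $D=2\lambda$. The choice of $\gamma$ ensures that $\nu\ge\max\{2m',32D\}$. Form a sequence $r'$ by replacing $\omega$ with $\omega'$ and moving all later requests earlier accordingly.

Suppose that the event above occurs and that $\Delta\ge2\lambda$ steps are deleted, so $\Delta\le Z/2$. Let $p$ be periodic and absent from $\omega$, with consecutive breaks $b\le s<b'$. Exactly one gap of $p$ is shortened, and it lies between $b$ and $b'$. In $r'$, the first break after $s$ is $b'-\Delta$. If $b$ is still a break, the breaks around $s$ are less than $Z$ apart. Otherwise the last break before $s$, if there is one, is earlier than $b-(1-\alpha)Z$. The breaks around $s$ are then more than $(1-\alpha)Z+Z/2\ge Z+2\lambda$ apart. In all cases $p$ is not periodic in $r'$. Hence $r'\in\mathcal B$ with probability at least $10^{-4}/4$.

The paths $\omega$ and $\omega'$ have the same endpoints. By the Markov property, the new sequence with its marked segment has density $f$ with respect to the original sequence with its marked segment. The Cauchy--Schwarz inequality gives
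\[
\bigl(10^{-4}/4\bigr)^2\le\bigl(\E[f\,\mathbf 1_{\mathcal B}]\bigr)^2\le\Prob(\mathcal B)\,\E f^2\le\Prob(\mathcal B)\exp\bigl(O(1+m\lambda^2/Z^2)\bigr).\qedhere
\]
\end{proof}

\subsection{Reversible sources}\label{sec:rev}

\begin{proof}[Proof of Theorem~\ref{thm:main} for reversible sources]
We may assume $C_2k\le K<3Z$, so $Z$ is large. Take $\lambda=\lfloor\gamma Z\rfloor$. We first show that each page $p$ is periodic at $t$ with conditional probability at most $1/2$.

Let $P$ be the transition matrix and $\pi$ its stationary distribution. Let $Q$ be the restriction of $P$ to the pages other than $p$, and let $\varphi(x)=P(x,p)$ on those pages. Reversibility gives
\[
\Prob(G_p=j)=\pi(p)^{-1}\langle\varphi,Q^{j-2}\varphi\rangle_\pi\qquad(j\ge2).
\]
The operator $Q$ is self-adjoint with spectrum in $[-1,1]$. Therefore $\Prob(G_p=j)\le\Prob(G_p=j')$ whenever $j'$ is even and $2\le j'\le j$. The interval $I=((1-\alpha)Z,(1+2\alpha)Z)$ contains at most $4\alpha Z$ integers, while $(Z/2,(1-\alpha)Z]$ contains at least $Z/5$ even integers. So $\Prob(G_p\in I)\le20\alpha\,\Prob(G_p>Z/2)$.

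If $p$ is periodic, it has a break in $(t+2Z,t+4Z)$. Moreover, each of its gaps that begins in $[t+2Z,t+5Z]$ is at most $3\alpha Z$ or lies in $I$. So the first gap longer than $Z/2$ that begins after $t+2Z$ lies in $I$. This has probability at most $20\alpha\le1/2$.

At most $14k/\gamma\le K/100$ pages are held. Take $w=(K+1)/2$, and let $\eps$ be a small absolute constant. By Lemma~\ref{lem:rigid}, at each usable time the conditional expected number of lost pages in $U_t$ is at least
\[
(K/2)\bigl(1/2-O(\eps^{1/3})\bigr)-K/100\ge K/8.
\]
Inequalities~\eqref{eq:charge} and~\eqref{eq:usable} now give a constant ratio.
\end{proof}

\section{Lower bounds}

\begin{tcolorbox}[colback=green!10!white]
\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_3>0$ such that, for all $K\ge k\ge1$ and $Z\ge C_3K$, some Markov source forces every online policy with $K$ slots to have ratio at least
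\[
c\cdot\min\bigl\{e^{ck^2/K},\,(Z/K)^{1/3}\bigr\}.
\]
The policy may be randomized and may know the source.
\end{theorem}
\end{tcolorbox}

Thus, among sizes $K\ge k$, a constant ratio on all Markov sources requires $K=\Omega(k+\min\{Z,k^2\})$. By Theorem~\ref{thm:main}, a cache of this order suffices.

\subsection{Proving Theorem~\ref{thm:lower}}

Put
\[
N=2K,\qquad B=\frac{Z}{N-k/2},\qquad\zeta=B^{-1/3},\qquad d=\lceil B^{2/3}\rceil,\qquad J=2(k+Z).
\]
Then $B=\Theta(Z/K)$ and $B\le Z$, and $B$ is large when $C_3$ is large.

The pages are the pairs $(i,x)$ with $i\in\mathbb Z/N\mathbb Z$ and $x\in\{0,\dots,J\}$. At each step, $i$ increases by one with probability $1/B$ and otherwise stays fixed. Independently, $x$ is drawn afresh: it is $0$ with probability $1-\zeta$, and otherwise uniform in $\{1,\dots,J\}$.

A \emph{burst} is a maximal run of steps with the same $i$, and its \emph{main page} is $(i,0)$. The burst lengths are independent and geometric with mean $B$. The other pages are there to create arrivals, because the model allows an eviction only when a page arrives. The theorem follows from two lemmas.

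\begin{lemma}
Every online policy has expected latency at least $\Omega(ZT)-\Os$ on this source.
\end{lemma}
\begin{proof}
A miss on a main page has conditional expected aggregate delay at least
\[
(1-\zeta)\sum_{0\le i<B/2}(Z-i)(1-1/B)^i=\Omega(BZ).
\]
Consider a window of $40Z$ steps. Since $(N+1)B\le2Z$, the current burst and the next $N$ bursts end within the window with probability at least $0.95$. So at least $0.95(1-\zeta)N\ge1.8K$ distinct main pages are requested in it in expectation. At most $K$ of them are cached at its start. Each of the others has a miss in the window or in the preceding $Z$ steps. Every $41Z$ steps therefore contribute expected aggregate delay $\Omega(KBZ)=\Omega(Z^2)$.
\end{proof}

\begin{lemma}
On this source, $\E\LOPT\le ZT\cdot O(\zeta+e^{-\Omega(k^2/K)})+o(T)$ as $T\to\infty$.
\end{lemma}
\begin{proof}
For $k<4$, this follows from $\LOPT\le ZT$. Assume $k\ge4$. We describe a schedule that knows the burst boundaries in advance.

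During burst $j$, the main pages of bursts $j,\dots,j+k-1$ are \emph{protected}. At each arrival, evict an unprotected candidate, with one exception. In a burst of length at least $2d$, call the first arrival in the first half of its last $2d$ steps \emph{special}. At the special arrival, evict the main page of the burst if it is a candidate.

Call a burst \emph{normal} if it has a special arrival and its main page is requested in its last $d$ steps. A burst is shorter than $2d$ with probability at most $2d/B=O(\zeta)$. Given the burst boundaries, the schedule depends only on past requests. At most $k+Z$ pages are cached or pending at any time. So each request is a miss with conditional probability at least $\zeta(1-(k+Z)/J)=\zeta/2$. Hence each burst $j>Z$ fails to be normal with probability at most
\[
O(\zeta)+(1-\zeta/2)^d+\zeta^d=O(\zeta).
\]

Call burst $j$ \emph{timely} if, for each step $u$ in it, $u+Z$ lies in one of the bursts $j+N-k+1,\dots,j+N-1$. Writing $\ell_i$ for the burst lengths, this holds if
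\[
\ell_j+\dots+\ell_{j+N-k}\le Z\le\ell_{j+1}+\dots+\ell_{j+N-1}.
\]
The means of the two sums are $Z-(k/2-1)B$ and $Z+(k/2-1)B$, and $k/2-1\ge k/4$. The variables $\ell_i/B$ are independent and have uniformly exponential tails. Since $k\le N$, Bernstein's inequality shows that a burst fails to be timely with probability $O(e^{-\Omega(k^2/N)})$.

Let $p$ be the main page of burst $j>2N+Z$. Suppose that bursts $j-2N$ and $j-N$ are timely and that burst $j-N$ is normal. No fetch of $p$ is pending when burst $j-N$ begins. Either $p$ has a miss in that burst before its special arrival, or $p$ is neither cached nor pending after that arrival, and its next request is a miss. In both cases $p$ has a miss in burst $j-N$. The fetch arrives during bursts $j-k+1,\dots,j-1$, when $p$ is protected. So in burst $j$, every request for $p$ before the last $2d$ steps is a hit.

The supposition fails with probability $O(\zeta+e^{-\Omega(k^2/K)})$, independently of $\ell_j$. The expected latency of burst $j$, including requests for other pages, is therefore at most
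\[
2dZ+\zeta BZ+BZ\cdot O(\zeta+e^{-\Omega(k^2/K)})=BZ\cdot O(\zeta+e^{-\Omega(k^2/K)}).
\]
With probability $1-o(1)$, at most $2T/B$ bursts begin by time $T$. Summing over the first $2T/B$ bursts proves the lemma.
\end{proof}

\subsection{Marking policies and hidden states}

Split a request sequence greedily into \emph{phases}, the maximal intervals with at most $K$ distinct pages. A policy is \emph{marking} if it never evicts a page that was requested earlier in the current phase. LRU is marking. Under a marking policy, a page is cached from at most $Z$ steps after its first request in a phase until that phase ends. Both facts are proved in~\cite[\S3.4]{GSS25}.

\begin{proposition}\label{prop:limits}
Let $K\ge k\ge2$ and $Z\ge2$.
\begin{enumerate}
\item[(a)] On some Markov source, every online marking policy has ratio $\Omega(Zk/K)$.
\item[(b)] Suppose that the requested page may be a function of the state of a Markov chain, with at most two states per page. On some such source, every online policy has ratio $\Omega(Z/K)$.
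\end{enumerate}
\end{proposition}
\begin{proof}
(a) Arrange $2K$ pages in a directed cycle made of two halves of $K$ pages, and start at the first page of a half. At each of the last $\lfloor k/2\rfloor$ pages of each half, the chain stays put with probability $1-1/Z$. Call these pages \emph{repeating}. At every other page it moves on at once. The phases are exactly the traversals of the halves.

With probability $(1-1/Z)^Z\ge1/4$, the last run of a phase has more than $Z$ steps. In that case the marking policy ends the phase with exactly that half in its cache, and no fetch from the other half is pending. It then misses every repeating page of the next phase, at an expected cost of $\Omega(Z^2)$ each. So it pays $\Omega(kZ^2)$ per phase in expectation. A schedule that loads the repeating pages once and keeps them pays at most $KZ$ per phase thereafter.

(b) We mix single requests and bursts, as in~\cite{MW20}. A round requests pages $1,\dots,2K$ in order. It then repeats page $0$ for a geometric number of steps with mean $Z^2$. Finally, it repeats a uniformly random page $p\in\{1,\dots,2K\}$ for a geometric number of steps with mean $Z$.

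The run of page $0$ has at least $Z$ steps with probability at least $1-1/Z$. In that case, no fetch of a nonzero page is pending when the final run begins, and $p$ is absent from the online cache with probability at least $1/2$. So an online policy pays $\Omega(Z^2)$ per round in expectation. An offline schedule never evicts page $0$ or the current round's page $p$. Once page $0$ is loaded, it pays at most $2KZ+Z^2/Z=O(KZ)$ per round in expectation.
\end{proof}

\section{Discussion}

On Markov sources, the dependence on the delay can be removed, and the best ratio valid for all delays is $\exp(\Theta(k^2/K))$ up to constant factors. The exponential comes from the foresight of the offline optimum: against online policies with the same cache size, $\BAL$ loses only $O(k\log2k)$. Marking policies admit no delay-independent guarantee on these sources when $k\ge2$, which gives a formal reason to measure aggregate delays. It also means that the good behavior of LRU observed in~\cite{GSS25} must rely on more than the Markov property.

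Several questions remain. What is the optimal ratio as a joint function of $k$, $K$, and $Z$? For $K=k$ and $Z$ a large polynomial in $k$, our bounds are $\Omega((Z/k)^{1/3})$ and $O(Zk)$. Do the results extend to pages with different sizes and delays? Finally, Proposition~\ref{prop:limits} rules out a delay-independent ratio against the offline optimum on hidden Markov sources. Does a policy as simple as $\BAL$ compete with the best online policy on them?

\end{document}
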